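\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lu}{L_k^{\uparrow}}
\DeclareMathOperator{\tr}{tr}

\title{Spectral Sparsification of Simplicial Complexes\\ in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every weighted simplicial complex has a sparse reweighted subcomplex with nearly the same up-Laplacian. For graphs it can be found in nearly linear time. In higher order, the known worst-case constructions solve linear systems that are as hard as general ones, and they take at least quadratic time in the number of faces. We show that no solver is needed. For each fixed $k$, a complex with $m_k$ simplices of order $k$ and $m_{k+1}$ of order $k+1$ can be $(1\pm\eps)$-sparsified to $\eps^{-2}m_k^{1+o(1)}$ simplices of order $k+1$ in time $m_{k+1}^{1+o(1)}$. The only assumption is that the condition number is at most $\exp(m_{k+1}^{o(1)})$. Without it, the result holds up to an additive error smaller than any inverse polynomial. The same theorem holds for every real matrix with a bounded number of nonzero entries per row. The proof bounds the local densities of states from above by integrating a supersolution of a matrix Riccati equation, which has low rank on each cluster of a suitable decomposition of the complex.
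\end{abstract}

\section{Introduction}

Simplicial complexes describe interactions among more than two entities, and their Hodge Laplacians carry the information used for clustering, diffusion and homology computations. Complexes built from data often have far more triangles than edges, and far more tetrahedra than triangles. Spectral sparsification removes most of these simplices while keeping the Laplacian almost unchanged. Since it is a preprocessing step, one would like it to cost little more than reading the input. Is this possible for an arbitrary complex, as it is for an arbitrary graph?

\paragraph{Related Work.}
Spielman and Teng \cite{ST} sparsified graphs in nearly linear time by decomposing them into expanders. Spielman and Srivastava \cite{SS} did so by sampling edges according to effective resistance. Osting, Palande and Wang \cite{OPW} extended resistance sampling to complexes, and observed that the fast graph solvers no longer apply. Ding, Kyng, Probst Gutenberg and Zhang \cite{DKPZ} later proved that linear systems in Laplacians of $2$-complexes are as hard as general sparse systems, already for polynomial condition numbers.

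Our starting point is the work of Savostianov, Schaub, Guglielmi and Tudisco \cite{SSGT}, who proposed to avoid solvers altogether. They express the sampling weight of a simplex as the mass of its local density of states away from zero, and estimate that mass from Chebyshev moments. At fixed accuracy their running time is $O(m_{k+1}^4/m_k^3)$. This bound treats the smoothing parameters of the density as constants. In the worst case they must depend on the smallest positive eigenvalue (Remark~\ref{rem:bridge}).

The best worst-case bounds that we know come from row sampling for a general $m\times d$ matrix \cite{CW,LMP,CLMMPS}. These methods reduce the problem to dense linear algebra in dimension $d$, or to linear systems with $\widetilde O(d)$ rows. For sparse rows one can insert a sparse solver \cite{GPV}. Conjugate gradients in exact arithmetic, or Kelner's recent solver \cite{Kel}, then give time $\widetilde O(m+d^2)$. For a complex with $k\ge1$ we have $d=m_k$ and $m=m_{k+1}=O(d^{3/2})$, so the quadratic term always dominates. Nearly linear time is known when the rows have the structure of a graph: for connection Laplacians \cite{KLPSS}, and for matrices with two nonzeros per row \cite{JKLS,TwoSparse}. A triangle gives a row with three.

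\paragraph{Overview of Approach and Main Results.}
We remove the quadratic term in every fixed order (Theorem~\ref{thm:main}). Sampling requires only upper bounds on the resistances, provided that their weighted sum is small. We compute such bounds in almost-linear time for every matrix $A$ with at most $q=O(1)$ nonzeros per row (Theorem~\ref{thm:scores}).

The diagonal of $P_\lambda=AA^\top(AA^\top+\lambda I)^{-1}$ measures the mass of the local densities of states above the scale $\lambda$. In the time variable $\log(1/\lambda)$ this matrix obeys the Riccati equation $\dot P=P-P^2$, so logarithmically many steps reach very small scales. We cannot store $P_\lambda$. Instead we follow an upper bound $F=\sum_SF_S$, where $S$ runs over the nonempty subsets of $\{1,\dots,q\}$. Each $F_S$ is block diagonal with blocks of low rank, and the blocks become coarser as $S$ grows. The cross terms $F_TF_U$ in $F^2$ threaten this form. We choose the blocks so that such a term is, up to an error we can absorb, of low rank on each block of type $T\cup U$. It can then be moved into $F_{T\cup U}$. Since unions can grow only $q-1$ times, all ranks remain $m^{o(1)}$.

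Several ingredients have precedents. Gradually lowering $\lambda$ is used in \cite{LMP,KLMMS}, with a solver at each step. Decomposing a graph into pieces with few large eigenvalues is due to Arora, Barak and Steurer \cite{ABS}, and our rounding step is a form of correlated sampling \cite{Bro}. Passing from links to the whole complex goes back to Garland \cite{Gar}. Storing the exceptional vectors of each piece is familiar from domain decomposition \cite{GenEO}, and is done for $q=2$, with one vector per expander, in \cite{JKLS}. The update of our stored vectors resembles Oja's subspace rule \cite{Oja}.

\paragraph{Contributions.}
\begin{itemize}
\item[\textbf{(i)}] We give an almost-linear time spectral sparsification algorithm for complexes of any fixed order, with no assumption on density, expansion, geometry or homology.
\item[\textbf{(ii)}] We construct in almost-linear time a system of clusters on which the random walks at all levels of the complex spread out simultaneously.
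\item[\textbf{(iii)}] We show that on such a system the Riccati equation has a bounded supersolution of almost-linear size. This uses only row sparsity, so it also covers sheaf Laplacians and stiffness matrices.
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:sparse} states the main theorem and reduces it to the computation of upper bounds. Section~\ref{sec:clusters} builds the clusters and Section~\ref{sec:flow} the supersolution. Section~\ref{sec:discussion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The relation $M'\approx_\eps M$ means $(1-\eps)M\preceq M'\preceq(1+\eps)M$. The principal submatrix of $M$ on an index set $\Omega$ is $M[\Omega]$, and $[m]=\{1,\dots,m\}$. A matrix is \emph{$q$-sparse} if every row has at most $q$ nonzero entries. Implied constants may depend on $q$ or $k$. Time counts arithmetic operations on real numbers, including square roots and draws of uniform or Gaussian variables.

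\subsection{Simplicial Complexes and Laplacian Operators}
A simplicial complex $\mc K$ is a family of subsets of a finite ordered set that is closed under taking subsets. Its members with $k+1$ elements are its $k$-simplices, and $m_k$ is their number. The boundary matrix $B_{k+1}$ sends $[v_0,\dots,v_{k+1}]$ to $\sum_j(-1)^j[v_0,\dots,\widehat{v_j},\dots,v_{k+1}]$. Let $W_{k+1}^2$ be the diagonal matrix of positive weights of the $(k+1)$-simplices. The up-Laplacian is
\begin{equation}\label{eq:A}
\Lu=A^\top A,\qquad A=W_{k+1}B_{k+1}^\top .
\end{equation}
The matrix $A$ is $(k+2)$-sparse. Weights on the $k$-simplices change $\Lu$ by a diagonal congruence, which preserves $\approx_\eps$, so we omit them. The \emph{condition number} $\kappa(\mc K)$ is the ratio of the largest eigenvalue $\lambda_{\max}$ of $\Lu$ to its smallest positive eigenvalue.

\subsection{Local Densities of States}
Let $A\in\mathbb R^{m\times d}$ have rows $a_i^\top$. The \emph{local density of states} $\mu_i$ is the spectral measure of $AA^\top$ at the $i$th coordinate vector. For $\lambda>0$ put
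\[
P_\lambda=AA^\top(AA^\top+\lambda I)^{-1},\qquad\text{so that}\qquad
P_\lambda(i,i)=a_i^\top(A^\top A+\lambda I)^{-1}a_i=\int\frac{x}{x+\lambda}\,d\mu_i(x).
\]
As $\lambda\to0$ this increases to $\mu_i((0,\infty))$. For the matrix \eqref{eq:A}, the limit is the weight of the $i$th simplex times its generalized effective resistance \cite{SSGT}. Once $\lambda$ is at most the smallest positive eigenvalue, $P_\lambda(i,i)$ is at least half of the limit.

\subsection{Probabilistic Tools}
\begin{fact}[Matrix Bernstein \cite{Tro}]\label{fact:bern}
Let $Z_i$ be independent symmetric $d\times d$ matrices with mean zero, $\|Z_i\|\le v$ and $\|\sum_i\mathbb EZ_i^2\|\le v$. For $0<x\le1$ we have $\Pr(\|\sum_iZ_i\|\ge x)\le2d\exp(-3x^2/(8v))$.
\end{fact}

\begin{fact}[Johnson--Lindenstrauss \cite{JL}]\label{fact:jl}
Let $M$ have at most $m$ rows. From the products of $M$ with $O(\log m)$ Gaussian vectors one obtains all squared row norms of $M$ within factors $1\pm\frac13$, with probability at least $1-m^{-5}$.
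\end{fact}

\begin{fact}[Range finder {\cite[Theorems 1.1 and 9.2]{HMT}}]\label{fact:hmt}
Let $\Gamma$ have smaller dimension $n$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. Let $\rho\ge2$ and $p\ge0$ be integers, and let $G$ be standard Gaussian with $2\rho$ columns. If the columns of $Y$ are an orthonormal basis of the range of $(\Gamma\Gamma^\top)^p\Gamma G$, then
\[
\mathbb E\,\|(I-YY^\top)\Gamma\|^{2p+1}\le9\sqrt n\,\sigma_{\rho+1}^{2p+1}.
\]
(For $n<2\rho$ the left side is zero.)
\end{fact}

\section{Sparsification of Simplicial Complexes}\label{sec:sparse}

The following is the sparsification problem of \cite{OPW,SSGT}, with a requirement on the running time.

\begin{problem}\label{prob}
Given $\mc K$ and $\eps$, find in time almost linear in $m_{k+1}$ a reweighted subcomplex $\mc L$ that has the same $k$-skeleton, has a number of $(k+1)$-simplices almost linear in $m_k$, and satisfies $\Lu(\mc L)\approx_\eps\Lu(\mc K)$.
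\end{problem}

\begin{theorem}[Sparsification in almost-linear time]\label{thm:main}
Fix $k\ge0$. Let $\mc K$ be a weighted simplicial complex with $m=m_{k+1}\ge10$, let $0<\eps<1$ and $\kappa\ge1$, and put
\[
\delta=\Bigl(\frac{\log\log(m\kappa)}{\log m}\Bigr)^{1/(k+4)}.
\]
Given $\mc K$, $\eps$ and $\kappa$, a randomized algorithm selects and reweights $(k+1)$-simplices in time $m^{1+O(\delta)}$. With probability $1-O(1/m)$ it selects at most $\eps^{-2}m_k\,m^{O(\delta)}$ of them, and the complex $\mc L$ that they form with the $k$-skeleton of $\mc K$ satisfies
\begin{equation}\label{eq:additive}
\pm\bigl(\Lu(\mc L)-\Lu(\mc K)\bigr)\preceq\frac\eps2\Bigl(\Lu(\mc K)+\frac{\lambda_{\max}}{\kappa}I\Bigr).
\end{equation}
If $\kappa\ge\kappa(\mc K)$, then \eqref{eq:additive} implies that $\Lu(\mc L)\approx_\eps\Lu(\mc K)$ and that $\mc L$ has the same real homology as $\mc K$ in degrees up to $k$.
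\end{theorem}

We have $\delta=o(1)$ whenever $\kappa\le\exp(m^{o(1)})$. Also $m\le m_k^2$, because two faces determine a simplex. Hence the theorem solves Problem~\ref{prob} in this whole range of condition numbers. For triangles and polynomial $\kappa$, the factor $m^{O(\delta)}$ is $\exp(O((\log m)^{4/5}(\log\log m)^{1/5}))$.

The substance of the theorem is the following statement about matrices.

\begin{theorem}[Upper bounds for sparse rows]\label{thm:scores}
Fix $q\ge2$. Let $A\in\mathbb R^{m\times d}$ be $q$-sparse with $\|A\|\le1$ and $m\ge10$, let $0<\eta\le\frac12$, and put
\begin{equation}\label{eq:delta}
h=\log(m/\eta),\qquad\delta=(\log h/\log m)^{1/(q+2)}.
\end{equation}
A randomized algorithm computes in time $m^{1+O(\delta)}$ a vector $u$ such that, with probability at least $1-1/m$,
\[
u_i\ge P_\eta(i,i)\ \text{ for every } i\in[m],\qquad\sum_iu_i\le d\,m^{O(\delta)}.
\]
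\end{theorem}

We always discard zero columns, so that $d\le qm$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorem~\ref{thm:scores}]
Scale the weights so that the matrix \eqref{eq:A} has $\|A\|_F=1$. Then $1/m\le\lambda_{\max}\le1$. Apply Theorem~\ref{thm:scores} with $q=k+2$ and $\eta=1/(m\kappa)\le\lambda_{\max}/\kappa$. The two definitions of $\delta$ agree up to a constant factor.

Keep the $i$th simplex independently with probability $p_i=\min(1,C\eps^{-2}u_i\log m)$, where $C$ is a large constant, and divide its weight by $p_i$. The bound on the number of kept simplices follows from Chernoff's inequality. Let $\xi_i$ indicate that $i$ is kept, and let $y_i=(A^\top A+\eta I)^{-1/2}a_i$. Then $\|y_i\|^2\le u_i$ and $\sum_iy_iy_i^\top\preceq I$. The matrices $Z_i=(\xi_i/p_i-1)y_iy_i^\top$ vanish when $p_i=1$, and so satisfy Fact~\ref{fact:bern} with $v=\eps^2/(C\log m)$. Thus $\|\sum_iZ_i\|\le\eps/2$ with probability at least $1-1/m$, which gives \eqref{eq:additive}.

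Suppose $\kappa\ge\kappa(\mc K)$. On the orthogonal complement of $\ker A$, the right side of \eqref{eq:additive} is at most $\eps\Lu(\mc K)$. Both Laplacians annihilate $\ker A$, so $\Lu(\mc L)\approx_\eps\Lu(\mc K)$. In particular they have the same image, which is the space of $k$-boundaries. As the $k$-skeleta agree, so do the homology groups.
\end{proof}

\begin{corollary}\label{cor:local}
Fix $q\ge2$. The spectral conclusions of Theorem~\ref{thm:main} hold for any sum $M=\sum_{i=1}^mM_i$ of positive semidefinite $d\times d$ matrices, each supported on at most $q$ coordinates. Here summands replace simplices, $d$ replaces $m_k$, and $q+2$ replaces $k+4$.
\end{corollary}

\begin{proof}
Scale so that $\tr M=1$, and write each $M_i$ as a sum of at most $q$ matrices $aa^\top$ with $q$-sparse $a$. Apply Theorem~\ref{thm:scores} to all these rows, and let $u_i$ be the sum of the bounds for the rows of $M_i$. Then $u_i$ bounds the norm of $(M+\eta I)^{-1/2}M_i(M+\eta I)^{-1/2}$. Use this matrix in place of $y_iy_i^\top$ above.
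\end{proof}

This covers finite element matrices with elements of bounded size, and Laplacians of cellular sheaves with bounded stalks on complexes of fixed dimension. Their sparsification was studied in \cite{AT} and \cite{HG}.

\begin{remark}[Why few moments do not suffice]\label{rem:bridge}
The difficulty is visible already for $k=0$. Take two $D$-regular graphs on $n$ vertices, each with Laplacian spectral gap at least $D/2$, and join them by one edge $e$. The Laplacian has one positive eigenvalue $\lambda_*\le2/n$, and its other positive eigenvalues are at least $D/2$. The measure $\mu_e$ has mean $2$ and no mass at zero, so it has mass at least $1-4/D$ at $\lambda_*$. The average edge has mass at least $1-2/D$ at zero. By Markov's inequality for derivatives, a polynomial of degree $M$ bounded by $1$ on $[0,\lambda_{\max}]$ changes by at most $4M^2/(nD)$ between $0$ and $\lambda_*$. Separating these two points therefore requires degree $\Omega(\sqrt{m_1})$, whatever the density $D$. Yet every sparsifier must keep $e$.
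\end{remark}

The next two sections prove Theorem~\ref{thm:scores}, with $h$ and $\delta$ as in \eqref{eq:delta}. We may assume $\delta\le\delta_0$ for a small constant $\delta_0(q)$, since otherwise the exact computation in time $O(m^3)$ meets the bound. Because $\log h\ge1$, both $m$ and $h\ge\log m$ then exceed any given constant. Note that $h=m^{\delta^{q+2}}$, so fixed powers of $h$ are $m^{O(\delta)}$.

Each randomized subroutine below fails with probability at most $m^{-5}$, and fewer than $m^2$ calls are made. We argue on the event that none fails. The algorithm is stopped if it exceeds its time bound.

\section{Cluster Systems with Small Return Probabilities}\label{sec:clusters}

This section uses only the positions of the nonzero entries of $A$.

\subsection{Cluster Systems}
For each row $i$ choose columns $f_1(i),\dots,f_q(i)$, possibly repeated, that cover its support. A \emph{type} is a nonempty set $S\subseteq[q]$. Rows $i,i'$ are \emph{$S$-adjacent} if $f_\nu(i)=f_\nu(i')$ for some $\nu\in S$. The \emph{$S$-components} of a set $\Omega\subseteq[m]$ are the connected components of this relation on $\Omega$. For a complex, $f_\nu$ deletes the $\nu$th vertex of a simplex, and the simplices of an $S$-component share a face with $q-|S|$ vertices.

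We fix the parameters
\begin{equation}\label{eq:params}
H=h^{2^q},\qquad R=H^{1/\delta},\qquad b_j=(2m)^{(1-\delta)^{j-1}},\qquad t=\min\{j\ge1:b_j\le R\}.
\end{equation}
Since $\log R\ge\delta^{q+2}\log m$, we have $t=O(\delta^{-1}\log\delta^{-1})$. Since $\delta^{-1}\le h^{1/4}$, also $t\le h$.

\begin{definition}\label{def:clusters}
A \emph{cluster system} on $\Omega\subseteq[m]$ consists, for each type $S$, of a partition $\mc Q_S$ of $\Omega$ into \emph{$S$-clusters} and a number $1\le N_S\le2m$, such that:
\begin{itemize}
\item[(C1)] $\mc Q_{\{\nu\}}$ is the partition by the value of $f_\nu$, and $\mc Q_T$ refines $\mc Q_S$ when $T\subseteq S$;
\item[(C2)] each $S$-cluster has at most $N_S$ rows, and there are at most $H|\Omega|/N_S$ such clusters.
\end{itemize}
Let $E_S(i,i')=1/N_S$ if $i,i'$ lie in the same $S$-cluster, and $0$ otherwise. Let $M_j^{S,T}=E_SE_TE_S\cdots$ be the alternating product with $j$ factors. The system is \emph{mixing} if
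\begin{itemize}
\item[(C3)] for all types $S,T$, every row of $M_t^{S,T}$ has squared norm at most $R/N_{S\cup T}$.
\end{itemize}
\end{definition}

We have $0\preceq E_S\preceq I$. The matrices $M_j^{S,T}$ are nonnegative, have row and column sums at most $1$, and can be applied to a vector in time $O(j|\Omega|)$. When we delete rows we keep the numbers $N_S$ fixed, so the entries of these matrices can only decrease.

Since $(E_SE_T)^t=M_t^{S,T}(M_t^{T,S})^\top$, condition (C3) and Cauchy--Schwarz bound the return probabilities:
\begin{equation}\label{eq:return}
(E_SE_T)^t(i,i)\le R/N_{S\cup T}.
\end{equation}

\subsection{Splitting Clusters on Which the Walk Is Slow}
If one more step of the walk does not reduce the row norms enough, we can pass to a subset with much smaller components.

\begin{lemma}\label{lem:split}
Consider a cluster system on $\Omega$, types $S,T$, and $1\le j<t$. Let $V=M_j^{T,S}$ and $V'=E_SV=M_{j+1}^{S,T}$. Let $\tau\ge1/(2m)$ and $\log^4m\le\beta\le(2m)^\delta$. Suppose that every row of $V$ has squared norm at most $\tau$, and that
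\[
\|V'\|_F^2\ge2\beta^{-2}\tau|\Omega|.
\]
Then in time $|\Omega|m^{O(\delta)}$ we can find, with probability at least $1-m^{-5}$, a set $\Omega'\subseteq\Omega$ of size at least $\beta^{-8}|\Omega|$ whose $(S\cup T)$-components have at most $\beta^5/\tau$ rows.
\end{lemma}

\begin{proof}
Put $\theta=\beta^{-2}$, and let $v_i$ and $v_i'$ be the rows of $V$ and $V'$. Let $\mc A$ be the set of powers of two in $[\theta^2\tau/8,\sqrt\tau]$. It has $O(\log m)$ elements.

\emph{One trial.} Choose $a\in\mc A$ uniformly. Make each $z\in\Omega$ a \emph{center} independently with probability $p=a^2/(\tau\log^2m)$. Give each center an independent uniform sign vector $g_z$ with $\lceil\log_2(4m)\rceil$ coordinates. For $v\in\mathbb R^\Omega$, form $\sum_{z\text{ center}}v(z)g_z$. If all its coordinates have absolute value at least $a/2$, call its sign pattern the \emph{label} of $v$. Otherwise $v$ has no label. Keep row $i$ if $v_i$ and $v_i'$ have the same label and at most $\beta^5/\tau$ rows of $V'$ have that label.

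A trial needs only $O(\log m)$ products with $V$ and $V'$, and a sort. By (C1), $S$-adjacent rows have equal vectors $v_i'$, and $T$-adjacent rows have equal vectors $v_i$. The label is therefore constant on each $(S\cup T)$-component of the kept set, which gives the bound on component sizes. It remains to show that many rows are kept.

\emph{Good rows.} Each $v_i'$ is a nonnegative combination of rows of $V$ with total weight at most $1$, so $\|v_i'\|^2\le\tau$. As $E_S^2\preceq E_S$,
\[
\sum_i\langle v_i,v_i'\rangle=\tr(V^\top E_SV)\ge\|V'\|_F^2\ge2\theta\tau|\Omega|.
\]
Each term is at most $\tau$. Hence at least $\theta|\Omega|$ rows have $\langle v_i,v_i'\rangle\ge\theta\tau$. Fix such a row $i$, and let $w=\min(v_i,v_i')$ entrywise. From $\langle v_i,v_i'\rangle=\langle w,\max(v_i,v_i')\rangle\le\|w\|\sqrt{2\tau}$ we get $\|w\|^2\ge\theta^2\tau/2$. The entries of $w$ sum to at most $1$, so those below $\theta^2\tau/4$ contribute at most $\theta^2\tau/4$ to $\|w\|^2$. Each other entry lies in $[a,2a)$ for some $a\in\mc A$. Thus for some $a\in\mc A$ the set $J=\{z:w(z)\ge a\}$ satisfies
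\[
a^2|J|\ge\theta^2\tau/(16|\mc A|).
\]
Suppose that the trial chooses this $a$.

\emph{Isolating a center.} For $z\in J$, let $\mc E_z$ be the event that $z$ is a center and
\[
\sum_{z'\ne z,\ z'\text{ center}}\bigl(v_i(z')^2+v_i'(z')^2\bigr)\le4a^2/\log^2m .
\]
The sum is independent of whether $z$ is a center, and its mean is at most $2\tau p=2a^2/\log^2m$. So $\Pr(\mc E_z)\ge p/2$. These events are disjoint, because a second center in $J$ would contribute at least $2a^2$. One of them therefore occurs with probability at least $p|J|/2\ge\theta^2/(32|\mc A|\log^2m)$.

Condition on a set of centers for which $\mc E_z$ holds. By Hoeffding's inequality, the other centers contribute more than $a/2$ in absolute value to a given coordinate, for $v_i$ or for $v_i'$, with probability at most $2\exp(-\log^2m/32)$. So with probability at least $3/4$ both vectors have label $g_z$.

Now take a row $i'$ with $v'_{i'}(z)<a/2$. The vector $v'_{i'}$ can have label $g_z$ only if the contribution of the other centers has exactly the sign pattern $g_z$. That contribution is independent of $g_z$, so this has probability at most $1/(4m)$. With probability at least $3/4$ it happens for no such $i'$. Column $z$ of $V'$ has sum at most $1$, so then at most $2/a\le16\beta^4/\tau\le\beta^5/\tau$ rows of $V'$ have label $g_z$. Hence $i$ is kept with conditional probability at least $1/2$.

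Altogether the expected fraction of kept rows is at least $\theta^3/(64|\mc A|^2\log^2m)\ge2\beta^{-8}$. A trial therefore keeps a fraction at least $\beta^{-8}$ with probability at least $\beta^{-8}$. Among $\lceil\beta^9\rceil$ trials one succeeds, except with probability $e^{-\beta}\le m^{-5}$.
\end{proof}

\subsection{Finding a Mixing System}

\begin{proposition}\label{prop:mixing}
Given a nonempty $\Omega_0\subseteq[m]$, we can find in time $|\Omega_0|m^{O(\delta)}$ a mixing cluster system on a set $\Omega\subseteq\Omega_0$ with $|\Omega|\ge|\Omega_0|m^{-O(\delta)}$.
\end{proposition}

\begin{proof}
We work in phases. Each phase receives a set $\Omega'$, and the first receives $\Omega_0$.

\emph{Regularizing.} For each row of $\Omega'$ and each type $S$, round the size of its $S$-component up to a power of two. There are at most $(2+\log_2m)^{2^q-1}\le H/4$ possible lists of rounded sizes. Let $(N_S)$ be the most frequent list, and let $\Omega$ be the set of rows with this list. Let $\mc Q_S$ be the restriction to $\Omega$ of the $S$-components of $\Omega'$. Then $|\Omega|\ge4|\Omega'|/H$, and $\mc Q_S$ has at most $2|\Omega'|/N_S\le H|\Omega|/(2N_S)$ parts. So (C1) and (C2) hold, and they continue to hold after deleting up to half of $\Omega$.

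\emph{Testing.} For $j=1,\dots,t$ in turn, we try to establish:
\begin{equation}\label{eq:inv}
\text{for all $S,T$, every row of $M_j^{S,T}$ has squared norm at most $b_j/N_{S\cup T}$.}
\end{equation}
This holds for $j=1$ because $b_1=2m$. It is preserved by deleting rows, and for $j=t$ it implies (C3).

Suppose it holds for some $j<t$. Put $\beta=b_j/b_{j+1}=b_j^\delta$, so that $\beta\ge R^\delta=H\ge\log^4m$. Treat the ordered pairs $(S,T)$ one at a time, with $\tau=b_j/N_{S\cup T}$. By Fact~\ref{fact:jl} we can mark every row of $M_{j+1}^{S,T}$ with squared norm above $\tau/\beta$, while marking none with squared norm below $\tau/(2\beta)$. If at most a fraction $4/\beta$ of the current rows are marked, delete them and continue. Otherwise the hypotheses of Lemma~\ref{lem:split} hold, and we start a new phase with the set it provides.

The deletions in one phase remove at most a fraction $4^qt\cdot4/H\le1/2$ of the rows. A phase that completes all its tests yields a mixing system.

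\emph{Progress.} Compare two consecutive phases, each just after regularizing. No $N_U$ increases, because the $U$-components of a subset lie inside the old $U$-clusters. If the earlier phase ended at step $j$ and pair $(S,T)$, then the new value of $N_{S\cup T}$ is at most
\[
2\beta^5/\tau\le b_j^{6\delta-1}N_{S\cup T}\le b_j^{-1/2}N_{S\cup T}.
\]
The number of rows is multiplied by at least $\frac12\cdot\beta^{-8}\cdot\frac4H\ge\beta^{-9}=(b_j^{-1/2})^{18\delta}$. Therefore
\[
|\Omega|\cdot\Bigl(\prod_UN_U\Bigr)^{-18\delta}
\]
does not decrease from phase to phase. In the first phase it is at least $|\Omega_0|m^{-O(\delta)}$, and it never exceeds $|\Omega|$. This proves the size bound. Each new phase at least halves $\prod_UN_U$, so there are $O(\log m)$ phases, and the time bound follows.
\end{proof}

\section{Upper Bounds via a Riccati Supersolution}\label{sec:flow}

Fix a mixing cluster system on $\Omega$. We shall bound $P_\eta(i,i)$ for at least half of the rows $i\in\Omega$. Throughout, $P_\lambda$ refers to the whole matrix $A$. We use the following constants, which depend only on $q$:
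\begin{equation}\label{eq:constants}
\gamma=2^q,\qquad K_1=4\gamma,\qquad K_\ell=K_{\ell-1}^3,\qquad\Lambda=\gamma K_q,\qquad\alpha=1/(3\Lambda^2).
\end{equation}

\subsection{A Comparison Principle}

\begin{lemma}\label{lem:compare}
Let $\Omega'\subseteq[m]$. If $P_\lambda[\Omega']\preceq F$ and $\|F\|\le\Lambda$, then
\[
P_{\lambda/(1+\alpha)}[\Omega']\preceq(1+2\alpha)F-\alpha F^2.
\]
\end{lemma}

\begin{proof}
Substitution shows that $P_{\lambda/(1+\alpha)}=\varphi(P_\lambda)$, where
\[
\varphi(x)=\frac{(1+\alpha)x}{1+\alpha x}=\frac{1+\alpha}{\alpha}\Bigl(1-\frac1{1+\alpha x}\Bigr).
\]
For positive definite $M$, the Schur complement formula gives $M^{-1}[\Omega']\succeq(M[\Omega'])^{-1}$. Hence
\[
(I+\alpha P_\lambda)^{-1}[\Omega']\succeq(I+\alpha P_\lambda[\Omega'])^{-1}\succeq(I+\alpha F)^{-1},
\]
and so $\varphi(P_\lambda)[\Omega']\preceq\varphi(F)$. Finally, for $0\le x\le\Lambda$,
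\[
\varphi(x)\le(1+\alpha)x(1-\alpha x+\alpha^2x^2)\le(1+\alpha+2\alpha^2\Lambda^2)x-\alpha x^2\le(1+2\alpha)x-\alpha x^2.\qedhere
\]
\end{proof}

\subsection{Certificates and Their Update}

\begin{definition}
A \emph{certificate} at scale $\lambda$ on $\Omega'\subseteq\Omega$ is a family of matrices $X_S$, one for each type, with rows indexed by $\Omega'$. Each column of $X_S$ is assigned to an $S$-cluster and vanishes outside it. With $F_S=X_SX_S^\top$ and $F=\sum_SF_S$, we require
\begin{equation}\label{eq:cert}
P_\lambda[\Omega']\preceq F\qquad\text{and}\qquad\|F_S\|\le K_{|S|}\ \text{ for all }S.
\end{equation}
The \emph{width} of $X_S$ is the largest number of columns assigned to one cluster.
\end{definition}

Deleting rows from a certificate leaves a certificate. Note also that $\|F\|\le\Lambda$.

To obtain a first certificate, write $A=\sum_{\nu=1}^qA_\nu$, where row $i$ of $A_\nu$ vanishes outside column $f_\nu(i)$ and each nonzero entry of $A$ goes to exactly one $A_\nu$. The columns of $A_\nu$ have disjoint supports and norm at most $1$, so $\|A_\nu\|\le1$. Moreover $P_q\preceq AA^\top/q\preceq\sum_\nu A_\nu A_\nu^\top$. Let $X_{\{\nu\}}$ consist of the nonzero columns of $A_\nu$ restricted to $\Omega$, and let the other $X_S$ have no columns. By (C1) this is a certificate at scale $q$ with widths at most $1$.

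We now describe how to lower the scale. Call $\{T,U\}$ a \emph{crossing pair} if neither type contains the other, and fix an order $(T,U)$ for each such pair. There are fewer than $\gamma^2$ crossing pairs, and each type lies in fewer than $\gamma$ of them. By (C1), the matrix $\Gamma_{T,U}=X_T^\top X_U$ is block diagonal, with one block for each $(T\cup U)$-cluster. Suppose we have a matrix $Y_{T,U}$ with orthonormal columns, block diagonal over the same clusters, such that
\begin{equation}\label{eq:Y}
\|(I-Y_{T,U}Y_{T,U}^\top)\,\Gamma_{T,U}\|\le1 .
\end{equation}
Put
\[
F_{<S}=\sum_{T\subsetneq S}F_T,\qquad D_S=\gamma I-F_{<S}-\tfrac12F_S,\qquad Z_{T,U}=(I-F_U)X_TY_{T,U},
\]
and define, by concatenating columns,
\begin{equation}\label{eq:update}
X_S^+=\Bigl[\,(I+\alpha D_S)X_S\ \Big|\ \sqrt\alpha\,Z_{T,U}\ \text{ for all crossing pairs with }T\cup U=S\,\Bigr].
\end{equation}
The first part accounts for products of nested types and creates no new columns. Crossing pairs do create columns, but only for a strictly larger type.

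\begin{lemma}\label{lem:step}
If $(X_S)$ is a certificate at scale $\lambda$ and \eqref{eq:Y} holds for all crossing pairs, then $(X_S^+)$ is a certificate at scale $\lambda/(1+\alpha)$ on the same rows.
\end{lemma}

\begin{proof}
For $T\subseteq S$ the matrix $F_T$ is block diagonal over the $S$-clusters. So each column of $X_S^+$ is supported in one $S$-cluster.

\emph{Domination.} Take a crossing pair, write $Y=Y_{T,U}$, and put $G=X_TY$ and $\Delta=(I-YY^\top)\Gamma_{T,U}$. Then $Z_{T,U}=G-F_UG$ and $F_TF_U=GG^\top F_U+X_T\Delta X_U^\top$. Expanding, and using $\|\Delta\|\le1$,
\begin{equation}\label{eq:cross}
\begin{aligned}
Z_{T,U}Z_{T,U}^\top+F_TF_U+F_UF_T&=GG^\top+F_UGG^\top F_U+X_T\Delta X_U^\top+X_U\Delta^\top X_T^\top\\
&\succeq-F_T-F_U .
\end{aligned}
\end{equation}
Next, dropping the positive semidefinite term $\alpha^2D_SF_SD_S$ gives
\[
(I+\alpha D_S)F_S(I+\alpha D_S)\succeq F_S+\alpha\bigl(2\gamma F_S-F_S^2-F_{<S}F_S-F_SF_{<S}\bigr).
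\]
Summed over $S$, the quadratic terms on the right are all the terms of $F^2$ except those of crossing pairs. Hence $F^+=\sum_SX_S^+(X_S^+)^\top$ satisfies
\begin{align*}
F^+&\succeq F+\alpha(2\gamma F-F^2)+\alpha\sum_{\text{crossing}}\bigl(Z_{T,U}Z_{T,U}^\top+F_TF_U+F_UF_T\bigr)\\
&\succeq(1+\alpha\gamma)F-\alpha F^2,
\end{align*}
by \eqref{eq:cross}. As $\gamma\ge2$, Lemma~\ref{lem:compare} gives the first condition in \eqref{eq:cert} at the new scale.

\emph{Norms.} Let $K=K_{|S|}$, and write
\[
I+\alpha D_S=\tfrac12(I-2\alpha F_{<S})+\tfrac12\bigl((1+2\alpha\gamma)I-\alpha F_S\bigr).
\]
We have $\|I-2\alpha F_{<S}\|\le1$. The singular values of $((1+2\alpha\gamma)I-\alpha F_S)X_S$ are $\sigma(1+2\alpha\gamma-\alpha\sigma^2)$, where $\sigma\le\sqrt K$ runs over those of $X_S$. This function of $\sigma$ is increasing on $[0,\sqrt K]$, because $3\alpha K\le1$. Since $K\ge4\gamma$, we obtain
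\[
\|(I+\alpha D_S)X_S\|^2\le K(1+\alpha\gamma-\alpha K/2)^2\le K(1-\alpha K/4)^2\le K-\alpha K^2/4 .
\]
If $|S|=1$ there are no other columns. If $|S|\ge2$, each $Z_{T,U}$ in \eqref{eq:update} has $|T|,|U|<|S|$, so $\|Z_{T,U}\|^2\le K_{|S|-1}^3=K$. The new columns add at most $\alpha\gamma^2K$ to the squared norm. This is at most $\alpha K^2/4$, since $K\ge K_2\ge4\gamma^2$. Thus $\|X_S^+\|^2\le K$.
\end{proof}

\subsection{Low Rank of the Cross Terms}
The mixing condition enters only here. If the mass of two factors is spread evenly over their clusters, their product has few large singular values.

\begin{lemma}\label{lem:rank}
Suppose that $F_T(i,i)\le\Phi/N_T$ and $F_U(i,i)\le\Phi/N_U$ for all rows $i$ of a certificate. Then each block of $\Gamma_{T,U}$ has at most $(2\Phi)^{2t}R$ singular values greater than $1/2$.
\end{lemma}

\begin{proof}
Extend $F_T$ and $F_U$ by zeros to $\Omega$. They are positive semidefinite and block diagonal, so $|F_T|\le\Phi E_T$ and $|F_U|\le\Phi E_U$ entrywise. Let $\Gamma_C$ be the block of a $(T\cup U)$-cluster $C$. By cyclicity of the trace, \eqref{eq:return} and (C2),
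\[
\tr\bigl((\Gamma_C\Gamma_C^\top)^t\bigr)=\sum_{i\in C}(F_TF_U)^t(i,i)\le\Phi^{2t}\sum_{i\in C}(E_TE_U)^t(i,i)\le\Phi^{2t}R .
\]
Each singular value above $1/2$ contributes more than $2^{-2t}$ to the left side.
\end{proof}

\subsection{The Algorithm and the Choice of Constants}
We enforce the hypothesis of Lemma~\ref{lem:rank} by deleting the rows that violate it. Those rows will be treated in a later cluster system. Let $n=\lceil\log(q/\eta)/\log(1+\alpha)\rceil=O(h)$. Starting from $s_1=1$, define thresholds $\Phi_\ell$, ranks $\rho_\ell$ and widths $s_\ell$ by
\begin{equation}\label{eq:widths}
\Phi_\ell=2\gamma nHK_\ell\,s_\ell,\qquad\rho_{\ell+1}=\lceil(2\Phi_\ell)^{2t}R\rceil,\qquad s_{\ell+1}=2\gamma^2n\,\rho_{\ell+1}.
\end{equation}
These sequences increase, with $\log\Phi_1=O(\log R)$ and $\log\Phi_{\ell+1}=O(t\log\Phi_\ell)$. By \eqref{eq:params}, $\log R=O(\delta^{q+1}\log m)$ and $t=O(\delta^{-1}\log\delta^{-1})$. Therefore
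\begin{equation}\label{eq:sq}
\log s_q=O(t^{q-1}\log R)=O\bigl(\delta^2\log^{q-1}(1/\delta)\log m\bigr)=O(\delta\log m).
\end{equation}

\begin{algorithm}[ht]
\caption{Upper bounds on a mixing cluster system}\label{alg}
\begin{algorithmic}[1]
\STATE form the certificate $(X_S)$ at scale $q$ on $\Omega$
\FOR{$n$ rounds}
\STATE delete every row $i$ with $F_S(i,i)>\Phi_{|S|}/N_S$ for some type $S$
\STATE for each crossing pair, form $Y_{T,U}$ by applying Fact~\ref{fact:hmt} to each block of $\Gamma_{T,U}$, with $\rho=\rho_{|T\cup U|}$ and $p=\lceil\log^2m\rceil$
\STATE replace all $X_S$ simultaneously by the matrices $X_S^+$ of \eqref{eq:update}
\ENDFOR
\RETURN the set $\Omega^*$ of remaining rows, and $u_i=F(i,i)$ for $i\in\Omega^*$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:flow}
Algorithm~\ref{alg} runs in time $|\Omega|m^{O(\delta)}$. Its output satisfies $|\Omega^*|\ge|\Omega|/2$, $u_i\ge P_\eta(i,i)$ for all $i\in\Omega^*$, and $\sum_{i\in\Omega^*}u_i\le q\Lambda d$.
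\end{proposition}

\begin{proof}
\emph{Validity.} After the deletions in a round, Lemma~\ref{lem:rank} applies to each crossing pair with $\Phi=\Phi_{|T\cup U|-1}$. So every block of $\Gamma_{T,U}$ has $\sigma_{\rho+1}\le1/2$. Its dimensions are at most $ms_q$, by the width bound below. By Fact~\ref{fact:hmt} and Markov's inequality, \eqref{eq:Y} fails on a given block with probability at most $m^{-5}$. By Lemma~\ref{lem:step}, each round thus produces a certificate at a scale smaller by the factor $1+\alpha$. The final scale is at most $\eta$, which gives $u_i\ge P_\eta(i,i)$.

\emph{Widths.} For $|S|=1$ no columns are added. For $|S|\ge2$ a round adds at most $2\gamma^2\rho_{|S|}$ columns to each $S$-cluster. So the width of $X_S$ never exceeds $s_{|S|}$.

\emph{Deleted rows.} By (C2), $F_S$ has rank at most $s_{|S|}H|\Omega|/N_S$. Its trace is at most $K_{|S|}$ times this. The number of rows deleted on account of $S$ in one round is therefore at most
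\[
\frac{N_S\tr F_S}{\Phi_{|S|}}\le\frac{HK_{|S|}s_{|S|}}{\Phi_{|S|}}|\Omega|=\frac{|\Omega|}{2\gamma n}.
\]
Summing over types and rounds gives at most $|\Omega|/2$.

\emph{Sum of the bounds.} Each column in \eqref{eq:update} is a linear combination of the columns of the previous certificate. The first certificate has at most $qd$ columns. Hence $F$ always has rank at most $qd$, and $\tr F\le q\Lambda d$.

\emph{Time.} We store only the factors $X_S$, and never form $F_S$ or $\Gamma_{T,U}$. Each row of a factor has at most $s_q$ nonzero entries. For an $S$-cluster $C$ and $T\subseteq S$, the part of $X_T$ inside $C$ has at most $|C|s_q$ columns. It and its transpose can be applied in time $O(|C|s_q)$. In one round, $C$ requires $O(s_q\log^2m)$ such products, and the orthonormalization of $O(s_q)$ vectors of length at most $|C|s_q$. The total time is $O(n|\Omega|s_q^3\log^2m)$, which is $|\Omega|m^{O(\delta)}$ by \eqref{eq:sq}.
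\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scores}]
Let $\Omega_0$ be the set of rows that have no bound yet, initially $[m]$. Apply Proposition~\ref{prop:mixing} to $\Omega_0$, and run Algorithm~\ref{alg} on the resulting system. Record the bounds for $\Omega^*$, remove $\Omega^*$ from $\Omega_0$, and repeat. Each pass takes time $m^{1+O(\delta)}$ and removes a fraction $m^{-O(\delta)}$ of $\Omega_0$. So $\Omega_0$ is empty after $m^{O(\delta)}$ passes. By Proposition~\ref{prop:flow} all recorded bounds are valid, and each pass adds $O(d)$ to their sum.
\end{proof}

\section{Discussion}\label{sec:discussion}

Hodge Laplacians of any fixed order can be sparsified in almost-linear time, although solving linear systems in them is as hard as the general sparse problem \cite{DKPZ}. The two facts are compatible because a sparsifier only has to discard redundant simplices. Once $m_{k+1}=m_k^{1+o(1)}$, it may keep everything. For the same reason, our method gives upper bounds on the resistance vector, and not the entrywise approximation that \cite{SSGT} also ask for.

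Three limitations remain. First, the output has $m_k^{1+o(1)}$ simplices for fixed $\eps$, while $O(m_k\log m_k)$ suffice \cite{OPW}. We do not know whether that size can be reached in almost-linear time. Second, some complexes have an exponentially small spectral gap \cite{BMN}. For those, almost-linear time gives only the additive guarantee \eqref{eq:additive}, with $\kappa=\exp(m^{o(1)})$. Third, the result is asymptotic. The constants \eqref{eq:constants} are doubly exponential in $k$, rounding errors have not been analyzed, and the algorithm has not been implemented. It would be interesting to learn whether a version of \eqref{eq:update} with adaptively chosen ranks is competitive on Vietoris--Rips complexes.

\end{document}
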